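# The Exact Price of an Unknown Task Relation in Transfer Learning for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transfer from a pretrained, possibly interpolating, linear model to a target regression task. The matrix $H$ that relates the two tasks is known only to belong to a given class. We ask how much this ignorance costs the best possible learner when the dimension $d$ is proportional to the sample sizes. For classes of $e^{Rd}$ relations with a common $H^TH$ that commutes with the feature covariance, we determine the worst-case optimal test error exactly, by a water-filling formula. The formula gives a sharp threshold on $R$: below it, transfer beats ridge regression for every class, and above it, the pretrained model can be useless. For arbitrary classes of bounded matrices, we prove that ignorance is free at all noise levels if and only if the class has metric entropy $o(d)$. The main tool is a reduction of optimal transfer learning to Gaussian denoising that holds for arbitrary side information.

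## 1. Introduction

A pretrained model helps because its source task is related to the target task. The learner rarely knows this relation. It must infer the relation from the same small target dataset that it needs for fine tuning, or else ignore it.

Dar, LeJeune and Baraniuk [1], building on [2], study this issue for two linear regression tasks whose parameters satisfy $\theta=H\beta+\eta$. Their *intuitive* method penalizes the distance between $\widetilde H\widehat\beta$ and the pretrained parameters, where $\widetilde H$ is a guess for $H$. They find that the guess $\widetilde H=I$ sometimes beats the correct one and sometimes fails. They also derive the best linear estimator, which requires $H$, and propose minimax analysis as future work. This leaves a basic question open: **how well can any learner do without knowing the task relation?**

Later theories address other aspects of the problem. Boharon and Dar [3] treat several pretrained models and correct the bias caused by their overparameterization. Shabanzadeh, Wu and Mondelli [4] obtain optimal rates for ridge fine tuning. Xiang, Zhou and Yang [5] give a minimax theory for a known link between the tasks. Chakraborty and Maity [6] study the cost of adapting to unknown biases of several sources.

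General results on entropy and aggregation [7, 8] suggest that choosing among $M$ relations with $n$ samples costs an amount of order $(\log M)/n$. When $\log M$ is proportional to $n$, this is as large as the entire benefit of transfer. A bound up to constants then cannot decide whether transfer wins or loses. In this paper we compute the cost exactly.

### 1.1. Summary of the Principal Results

1. **The exact price** (Theorem 4.1). The worst class of $e^{Rd}$ relations acts like extra Gaussian uncertainty about $\beta$. Its amount is whatever raises the information in the target labels by $Rd$ nats, and its shape is given by water filling.

2. **A threshold for winning** (Corollary 4.2). Transfer beats ridge regression for every class exactly when $R<R_*$, for an explicit $R_*$. For a random class, the optimal error jumps at $R_*$ from the known-relation value to the ridge value.

3. **Ignoring the relation can be optimal** (Corollary 4.4). If $H$ is only known to be a rotation near the identity, the intuitive method with $\widetilde H\propto I$ is asymptotically minimax among all learners.

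4. **When ignorance is free** (Theorem 5.1). For general $H$, an explicit learner matches the known-relation optimum whenever the class has entropy $o(d)$. No larger class permits this at all noise levels.

Several ideas come from information theory. The variational formula in Theorem 3.1 has the replica-symmetric form proved for independent coordinates by Reeves and Pfister [9] and by Barbier et al. [10]. Our proof follows the Hamilton–Jacobi viewpoint of Mourrat [11], which Chen and Xia [12] applied to multilayer priors. A least favorable distribution over relations has no such structure, so we prove a version that needs none and holds realization by realization.

Our upper bound extends the single-crossing argument of Guo et al. [13]. The tradeoff between code rate and estimation error in white noise, including the jump for random codes, appears in [14, 15]. Our lower bound uses the importance-sampling argument of Chatterjee and Diaconis [16].

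### 1.2. Paper Organization

Section 2 defines the problem, and Section 3 reduces it to denoising. Section 4 gives the exact price and its consequences. Section 5 treats relations of a general form, and Section 6 concludes. The proofs are in Appendices A–D.

## 2. Problem Settings: Two Regression Tasks with an Unknown Relation

### 2.1. Data Model and Performance Criteria

We use the model of [1]. The target and source parameters are
$$\beta\sim\mathcal N(0,\tfrac bdI),\qquad \theta=H\beta+\eta,\qquad \eta\sim\mathcal N(0,\tfrac{\sigma_\eta^2}{d}I).$$
The pretrained model is the minimum-norm least squares solution $\widehat\theta=Z^+(Z\theta+\xi)$. Here $Z\in\mathbb R^{\widetilde n\times d}$ has independent standard Gaussian entries and $\xi\sim\mathcal N(0,\sigma_\xi^2I)$.

The target data are $X\in\mathbb R^{n\times d}$, with independent $\mathcal N(0,\Sigma)$ rows, and $y\sim\mathcal N(X\beta,\sigma^2I)$. The vector $\beta$, the features and the noises are mutually independent.

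**Assumption 1.** As $d\to\infty$, we have $n/d\to\delta\in(0,\infty)$ and $d/\widetilde n\to\gamma\in(0,\infty)\setminus\{1\}$. The numbers $b,\sigma,\sigma_\xi>0$, $\sigma_\eta\ge0$ and $K\ge1$ are fixed. The eigenvalues of $\Sigma$ lie in $[1/K,K]$. Every relation satisfies $\|H\|\le K$ and $\|H\|_F^2=d$.

A learner is any measurable function $\widehat\beta(\widehat\theta,X,y)$. It may depend on $\Sigma$, on the scalar parameters and on a class $\mathcal H$ containing $H$. Write $\|v\|_A^2=v^TAv$. The test error of a learner, and the *oracle* error for known $H$, are
$$\mathcal E(\widehat\beta,H)=\sigma^2+\mathbb E\|\widehat\beta-\beta\|_\Sigma^2,\qquad \mathcal E^*(H)=\inf_{\widehat\beta}\mathcal E(\widehat\beta,H).$$
The *minimax error* and the *price* of a class are
$$\mathcal M(\mathcal H)=\inf_{\widehat\beta}\sup_{H\in\mathcal H}\mathcal E(\widehat\beta,H),\qquad \Delta(\mathcal H)=\inf_{\widehat\beta}\sup_{H\in\mathcal H}\big[\mathcal E(\widehat\beta,H)-\mathcal E^*(H)\big].$$

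### 2.2. Source Task: An Equivalent Gaussian Observation

Let $\rho=\min(1,1/\gamma)$. As in [3], we remove the shrinkage of the pretrained model and work with $u=\widehat\theta/\rho$. Define
$$\nu=\begin{cases}\sigma_\eta^2+\dfrac{\gamma\sigma_\xi^2}{1-\gamma}&\text{for }\gamma<1,\\[2mm] \gamma\sigma_\eta^2+(\gamma-1)b+\dfrac{\gamma^2\sigma_\xi^2}{\gamma-1}&\text{for }\gamma>1.\end{cases}$$
Let $\mathbb P$ be the true law. Let $\mathbb P_1$ be the law in which $u$ is instead $\theta$ plus independent $\mathcal N(0,\frac{\nu-\sigma_\eta^2}{d}I)$ noise. Under $\mathbb P_1$, the vector $u$ given $(H,\beta)$ is $\mathcal N(H\beta,\frac\nu dI)$.

Call a sequence of events *rare* if its probability is at most $e^{-cd}$ for some $c>0$ and all large $d$.

**Lemma 2.1.** *Let $H$ be deterministic, or random and independent of $\beta$, the features and the noises. Consider events determined by $(H,\beta,\theta,u,X,y)$ and any further independent randomness. If they are rare under $\mathbb P_1$, then their probability under $\mathbb P$ tends to zero.*

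The proof is in Appendix A. Note that $\nu\to\infty$ as $\gamma\to1$. This is how the double descent peak of the source enters all of our formulas.

### 2.3. Target Task: Error and Information under Gaussian Uncertainty

A *profile* is a bounded nonnegative random variable $c$, and $\langle\cdot\rangle$ denotes averaging over it. Put
$$v_c(t)=\Big\langle\frac{c}{1+tc}\Big\rangle,\qquad \imath_c(t)=\tfrac12\langle\log(1+tc)\rangle,\qquad L(\tau)=\tfrac12\big(\sigma^2\tau-1-\log(\sigma^2\tau)\big).$$
The function $t(\sigma^2+v_c(t))$ is strictly increasing. Let $t_c$ be the point at which it equals $\delta$, and define
$$\mathsf E(c)=\frac{\delta}{t_c}=\sigma^2+v_c(t_c),\qquad \mathsf I(c)=\min_{t>0}\big\{\imath_c(t)+\delta L(t/\delta)\big\}.$$
Differentiation shows that the minimum is attained at $t_c$. Both $\mathsf E$ and $\mathsf I$ are continuous in $(c,\delta)$. Both increase strictly if $c$ is increased on a set of positive probability.

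These are classical random matrix limits [17, 18]. Let $X_0\in\mathbb R^{n\times d}$ be standard Gaussian. Let $S\succ0$ have bounded eigenvalues whose empirical law tends to that of $c$. Then, in probability,
$$\sigma^2+\operatorname{tr}\Big(dS^{-1}+\frac{X_0^TX_0}{\sigma^2}\Big)^{-1}\to\mathsf E(c),\qquad \frac1{2d}\log\det\Big(I+\frac{X_0SX_0^T}{d\sigma^2}\Big)\to\mathsf I(c).\tag{2.1}$$
So if $\Sigma^{1/2}\beta$ is Gaussian with covariance $S/d$, then $\mathsf E(c)$ is the optimal test error, and $\mathsf I(c)$ is the information per parameter in the target labels.

## 3. Optimal Transfer Learning from Arbitrary Side Information

Let $U$ be any random object jointly distributed with $\beta$, such that $(\beta,U)$ is independent of the target features and noise. For example, $U$ can be the pretrained model when $H$ is drawn from an arbitrary distribution. Let $\mathcal E_U$ be the least test error of a learner that sees $(U,X,y)$.

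Write $\beta^\circ=\Sigma^{1/2}\beta$, and let $B_t$ be an independent standard Brownian motion in $\mathbb R^d$. The associated denoising problem and its information density are
$$Y_t=t\sqrt d\,\beta^\circ+B_t,\qquad \imath_d(t)=\frac1d\log\frac{p(Y_t\mid\beta)}{p(Y_t\mid U)},\qquad \imath_d(0)=0.$$

**Theorem 3.1.** *Every sequence of such problems has a subsequence along which $\imath_d$ converges in finite-dimensional distributions to a random concave Lipschitz function $\imath$. For $\kappa>0$, let $t_*(\kappa)$ be the smallest minimizer of*
$$t\mapsto\imath(t)+\kappa L(t/\kappa),$$
*and set $\Phi(\kappa)=\mathbb E[\kappa/t_*(\kappa)]$. Then $\Phi$ is nonincreasing, and along this subsequence*
$$\Phi(\delta+)\le\liminf\mathcal E_U\le\limsup\mathcal E_U\le\Phi(\delta-).$$

Appendix B contains the proof. The theorem determines the optimal error for all but countably many $\delta$. The limit $\imath$ must be allowed to be random, since some relations in a class may be much easier to infer than others.

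## 4. Known $H^TH$: The Exact Price of an Unknown Relation

### 4.1. Analysis of the Worst Class

**Assumption 2.** All relations satisfy $H^TH=Q$, where $Q$ is known and commutes with $\Sigma$. In a common eigenbasis, the empirical law of the eigenvalue pairs $(\lambda_i,q_i)$ of $(\Sigma,Q)$ converges to the law of a pair $(\lambda,q)$.

This includes orthonormal relations with anisotropic features. It also includes any $Q$ with isotropic features, such as convolutions with a known magnitude response and unknown phases.

Define the profiles
$$\underline c=\frac{\lambda}{1/b+q/\nu},\qquad \overline c=b\lambda,\qquad c_w=\min\{\max\{w,\underline c\},\overline c\}\quad(0\le w\le bK).$$
The profile $\underline c$ is the uncertainty that the pretrained model leaves when $H$ is known. The profile $\overline c$ is the uncertainty with no pretrained model, so $\mathsf E(\overline c)$ is the error of optimally tuned ridge regression. Set
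$$R_*=\mathsf I(\overline c)-\mathsf I(\underline c)>0.$$
For $R\ge0$, choose a water level $w(R)$ such that
$$\mathsf I(c_{w(R)})=\mathsf I(\underline c)+\min\{R,R_*\}.\tag{4.1}$$
Strict monotonicity makes the profile $c_{w(R)}$ unique. By compactness, $\mathsf E(c_{w(R)})$ is therefore continuous in $(R,\delta)$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $R\ge0$,*
$$\lim_{d\to\infty}\ \sup_{|\mathcal H|\le e^{Rd}}\mathcal M(\mathcal H)=\mathsf E(c_{w(R)}).$$

The proof is in Appendices C.1 and C.2. By rotational invariance of the source task, all relations with $H^TH=Q$ have the same oracle error. The case $R=0$ shows that its limit is $\mathsf E(\underline c)$. Hence the largest possible price tends to
$$\mathsf E(c_{w(R)})-\mathsf E(\underline c).$$

Equation (4.1) is an exchange rate between ignorance of the relation and noise in the relation. The worst class spends its budget first on the directions where the oracle has the least remaining uncertainty. It stops spending on a direction once the pretrained model is useless there.

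### 4.2. Transfer Learning versus Ridge Regression

**Corollary 4.2.** *Under Assumptions 1 and 2:*

1. *If $R<R_*$, every class of at most $e^{Rd}$ relations admits a learner that asymptotically beats optimally tuned ridge regression by a fixed margin, for all relations in the class. If $R\ge R_*$, some classes admit no such learner.*

2. *Let $Q=I$. Let the class consist of $\lfloor e^{Rd}\rfloor$ independent Haar orthonormal matrices, and let $H$ be a uniformly chosen member. The optimal error, averaged over the class and $H$, tends to $\mathsf E(\underline c)$ if $R<R_*$ and to $\mathsf E(\overline c)$ if $R>R_*$.*

This and the next two results are proved in Appendix C.3. The threshold $R_*$ is the information per parameter that the pretrained model carries about the target labels, in the Gaussian model with known $H$.

### 4.3. Isotropic Features and Nonlinear Relations

Let $\Sigma=Q=I$. All profiles are then constants. The oracle has uncertainty $s=(1/b+1/\nu)^{-1}$, and the worst class raises it to the value $s_R$ given by
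$$\mathsf I(s_R)=\min\{\mathsf I(s)+R,\ \mathsf I(b)\}.\tag{4.2}$$
Write $\phi=1-\sigma^2/\mathsf E(s_R)$. For $R<R_*$, implicit differentiation gives
$$\frac{d}{dR}\log\mathsf E(s_R)=\frac2\delta\cdot\frac{1-\delta\phi}{1-\delta\phi^2}\in\Big(0,\frac2\delta\Big].$$
Thus not knowing which of $M$ relations holds multiplies the test error by at most $M^{2/n}$, asymptotically. In the overparameterized regime $\delta<1$ with $\sigma\to0$, this factor is attained until the error reaches that of ridge regression.

The upper bound requires neither a linear relation nor a linear pretrained model.

**Theorem 4.3.** *Let $\Sigma=I$ and $s\in[0,b]$. Consider at most $e^{Rd}$ joint laws $P_j$ of $(\beta,U)$, each with $\beta\sim\mathcal N(0,\frac bdI)$. Suppose there are maps $g_j$ such that, for every $\varepsilon>0$,*
$$\max_jP_j\big(\|\beta-g_j(U)\|^2>s+\varepsilon\big)\to0.$$
*Then a single learner has test error at most $\mathsf E(s_R)+o(1)$ under every $P_j$, with $s_R$ given by (4.2).*

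By Theorem 4.1, orthonormal linear relations already attain this bound.

### 4.4. The Intuitive Transfer Learning Can Be Minimax Optimal

The intuitive method of [1] returns
$$\arg\min_v\ \|y-Xv\|^2+n\alpha\|\widetilde Hv-\widehat\theta\|^2 .$$

**Corollary 4.4.** *Let $\Sigma=I$ and $a\in(0,1]$. Let $\mathcal H_a$ consist of all orthonormal matrices with $\operatorname{tr}H\ge ad$. Then*
$$\mathcal M(\mathcal H_a)\to\mathsf E\Big(b-\frac{a^2b^2}{b+\nu}\Big).$$
*This value is attained by the intuitive method with $\widetilde H=\frac{\rho(b+\nu)}{ab}I$ and a suitable $\alpha$.*

For this class, no attempt to learn the relation improves the worst-case error. This gives a minimax justification for the suggestion in [1] to ignore $H$, provided that the identity is scaled correctly.

## 5. Relations of a General Form: When Ignorance Is Free

We now drop Assumption 2 and allow infinite classes. Measure distance by $\|G-H\|_F/\sqrt d$. Let $\mathcal N_\varepsilon\subset\mathcal H$ be a smallest $\varepsilon$-net, and set
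$$R(\varepsilon)=\limsup_{d\to\infty}\tfrac1d\log|\mathcal N_\varepsilon|.$$
For a candidate relation $G$, consider the intuitive method with an added ridge penalty:
$$\widehat\beta_G=\arg\min_v\ \frac{\|y-Xv\|^2}{\sigma^2}+\frac d\nu\|Gv-u\|^2+\frac db\|v\|^2 .$$
Our learner selects
$$\widehat H\in\arg\max_{G\in\mathcal N_\varepsilon}u^TG\,\Sigma^{-1}X^Ty.\tag{5.1}$$
It returns $\Pi\widehat\beta_{\widehat H}$, where $\Pi$ projects onto the ball of radius $\sqrt{2b}$.

**Theorem 5.1.** *Under Assumption 1:*

1. *For every $\varepsilon>0$, this learner satisfies*
$$\limsup_{d\to\infty}\ \sup_{H\in\mathcal H}\big[\mathcal E(\Pi\widehat\beta_{\widehat H},H)-\mathcal E^*(H)\big]\le C\big(\varepsilon^2+R(\varepsilon)\big),$$
*where $C$ depends only on the constants in Assumption 1.*

2. *If $R(\varepsilon)>0$ for some $\varepsilon>0$, then $\limsup_d\Delta(\mathcal H)>0$ for all sufficiently large $\sigma_\eta$.*

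*Consequently, $\Delta(\mathcal H)\to0$ for every $\sigma_\eta$ if and only if $R(\varepsilon)=0$ for every $\varepsilon>0$.*

The proof is in Appendix D. Section 4.3 shows that the linear dependence on the entropy cannot be improved. The criterion separates natural classes:

- **Circular convolutions with kernels of $\ell_1$-norm at most $K$ are free.** Discarding kernel entries smaller than $\varepsilon^2/K$ moves $H$ by at most $\varepsilon$ and leaves at most $K^2/\varepsilon^2$ entries. The net in (5.1) therefore has size polynomial in $d$. One may also compose with an unknown transform from a list of $e^{o(d)}$ orthonormal ones.
- **Row and column permutations of a $\sqrt d\times\sqrt d$ weight matrix are free.** There are only $e^{O(\sqrt d\log d)}$ of them.
- **The class of all orthonormal convolutions is not free.** It contains $e^{\Omega(d)}$ well-separated frequency responses with values $\pm1$.

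## 6. Conclusions

The cost of an unknown task relation is governed by the entropy of its class, measured against the number of parameters. Sublinear entropy costs nothing. For a common $H^TH$, linear entropy costs at most as much as Gaussian relation noise carrying the same information, and some classes cost exactly that much. The resulting threshold $R_*$ decides when transfer is guaranteed to win.

Our results are asymptotic, and they assume that the feature covariance and noise levels are known. The learner behind Theorem 4.1 is a Bayes rule for a least favorable prior, and we do not claim that it is efficient. When $H^TH$ varies over the class, Theorem 5.1 applies, but the exact worst-case price remains open.

## Appendix A. Proofs for Section 2

Throughout the appendices, $C$ denotes constants that depend only on fixed parameters. We use Anderson's inequality and the Bernstein and Hanson–Wright inequalities [19]. In particular, they give the following fact.

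**(G)** Suppose that, given the data, a vector $v$ is Gaussian with covariance $\Gamma\preceq CI/d$. Let $0\preceq A\preceq CI$ and $\varepsilon>0$. For every estimator $\widetilde v$, the event $\|v-\widetilde v\|_A^2<\operatorname{tr}(A\Gamma)-\varepsilon$ is rare. For the conditional mean, deviations from $\operatorname{tr}(A\Gamma)$ by $\varepsilon$ in either direction are rare.

### A.1. Proof of Lemma 2.1

The two laws differ only in the distribution of $u$ given $\theta$. Condition on all the other listed variables and apply Markov's inequality. It then suffices to treat deterministic vectors $\theta$ with $\|\theta\|^2\to\omega:=b+\sigma_\eta^2$, and sets $E\subset\mathbb R^d$ with $\mathbb P_1(u\in E)\le e^{-cd}$.

Let $e=\theta/\|\theta\|$ and $T=(e^Tu,\ \|u\|^2-(e^Tu)^2)$. Both laws of $u$ are invariant under orthogonal maps that fix $e$. Hence the conditional probability of $E$ given $T$ is the same function $\psi(T)$ under both. The set $F=\{\psi>e^{-cd/2}\}$ satisfies $\mathbb P_1(T\in F)\le e^{-cd/2}$. We must show that $\mathbb P(T\in F)\to0$.

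Let $P=Z^+Z$. In probability,
$$\|Pe\|^2\to\rho,\qquad \operatorname{tr}(Z^TZ)^+\to\frac{\min(1,\gamma)}{|1-\gamma|},$$
and the nonzero singular values of $Z$ are of order $\sqrt d$. Therefore $T\to T_0=(\sqrt\omega,\nu-\sigma_\eta^2)$ in probability under $\mathbb P$.

Under $\mathbb P_1$, the coordinates of $T$ are independent, with laws $\mathcal N(\|\theta\|,\frac{\nu-\sigma_\eta^2}{d})$ and $\frac{\nu-\sigma_\eta^2}{d}\chi^2_{d-1}$. On a small enough fixed neighborhood $N$ of $T_0$, their joint density is at least $e^{-cd/4}$ for large $d$. So $F\cap N$ has area at most $e^{-cd/4}$.

Under $\mathbb P$, condition on a matrix $Z$ with $\|Z\|^2\le Cd$ and $\|Pe\|^2\ge\rho/2$. Then $u$ is Gaussian with covariance at least $P/(Cd)$. Choose orthonormal vectors $f_1=Pe/\|Pe\|$, $f_2$, $f_3$ in the range of $P$. We can write
$$u=u_0+(Cd)^{-1/2}(g_1f_1+g_2f_2+g_3f_3),$$
where the $g_i$ are independent standard Gaussians, independent of $u_0$.

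Since $f_2,f_3\perp e$, the first coordinate of $T$ is affine in $g_1$ alone given $u_0$, with density at most $C\sqrt d$. Given also $g_1$, the second coordinate is a shifted noncentral $\chi_2^2$ variable scaled by $1/(Cd)$, with density at most $Cd$. Hence
$$\mathbb P(T\in F)\le o(1)+Cd^{3/2}e^{-cd/4}\to0.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3.1

Whiten the features, so that $x_j\sim\mathcal N(0,I)$ and $y_j\sim\mathcal N(x_j^T\beta^\circ,\sigma^2)$ for all $j\ge1$. Let $\mathcal F_{k,t}$ be generated by $U$, the first $k$ samples and the path of $Y$ up to time $t$. Let $m_{k,t}$ and $\Gamma_{k,t}$ be the conditional mean and covariance of $\beta^\circ$ given $\mathcal F_{k,t}$. Put
$$V_{k,t}=\operatorname{tr}\Gamma_{k,t},\qquad r_{k,t}=\mathbb E\|\Gamma_{k,t}\|_F,\qquad h(v)=\tfrac12\log(1+v/\sigma^2),$$
$$f_d(k,t)=\frac1d\log\frac{p(y_{1:k},Y_t\mid x_{1:k},\beta)}{p(y_{1:k},Y_t\mid x_{1:k},U)}.$$
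Then $\mathcal E_U=\sigma^2+\mathbb EV_{n,0}$ and $\imath_d=f_d(0,\cdot)$. By Jensen's inequality, every moment of $\|m_{k,t}\|$ and $V_{k,t}$ is uniformly bounded.

### B.1. Posterior Covariances Are Usually Small

A linear update with one new sample $(x,y)$ lowers the conditional squared error by $\|\Gamma x\|^2/(\sigma^2+x^T\Gamma x)$. By Cauchy–Schwarz and the Gaussian bound $\mathbb E_x\|\Gamma x\|\ge\|\Gamma\|_F/\sqrt3$,
$$\mathbb EV_{k,t}-\mathbb EV_{k+1,t}\ge\frac{(\mathbb E\|\Gamma_{k,t}x\|)^2}{\sigma^2+\mathbb EV_{k,t}}\ge\frac{r_{k,t}^2}{C}.$$
The filtering equation gives $-\partial_t\mathbb EV_{k,t}=d\,\mathbb E\|\Gamma_{k,t}\|_F^2$. Summing and integrating, we obtain
$$\sum_{k\ge0}r_{k,t}^2\le C,\qquad\int_0^\infty r_{k,t}^2\,dt\le C/d.\tag{B.1}$$

### B.2. The Posterior Mean Is Optimal Realization by Realization

Let $0\preceq A\preceq I$ be deterministic, and let $\widetilde m$ be $\mathcal F_{k,t}$-measurable with $\mathbb E\|\widetilde m\|^2\le C$. Dropping the indices, we claim that
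$$\mathbb E\Big|\|\beta^\circ-\widetilde m\|_A^2-\operatorname{tr}(A\Gamma)-\|m-\widetilde m\|_A^2\Big|\le C(d^{-1/2}+\sqrt r).\tag{B.2}$$
The expression inside the absolute value equals
$$\big(\|\beta^\circ\|_A^2-\mathbb E[\|\beta^\circ\|_A^2\mid\mathcal F]\big)-2\widetilde m^TA(\beta^\circ-m).$$
The first term has variance $O(1/d)$, because $\beta^\circ$ is Gaussian with covariance at most $CI/d$. The second has conditional mean zero and conditional variance at most $4\|\widetilde m\|^2\|\Gamma\|_F$. This proves (B.2).

For $k\le k'$ and $t\le t'$, apply (B.2) at both points with $A=I$ and $\widetilde m=m_{k,t}$. This gives
$$\mathbb E(V_{k',t'}-V_{k,t})_+\le C\big(d^{-1/2}+\sqrt{r_{k,t}}+\sqrt{r_{k',t'}}\big).\tag{B.3}$$
Also, $V_{k,t}\le\mathbb E[\|\beta^\circ\|^2\mid\mathcal F_{k,t}]$ implies $\mathbb E(V_{k,t}-bK)_+\le Cd^{-1/2}$.

### B.3. Increments of the Information Density

For $k\le k'=O(d)$ and fixed $t\le t'$, we show that
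$$f_d(k,t')-f_d(k,t)=\frac12\int_t^{t'}V_{k,s}\,ds+o_P(1),\tag{B.4}$$
$$f_d(k',t)-f_d(k,t)=\frac1d\sum_{j=k}^{k'-1}h(V_{j,t})+o_P(1).\tag{B.5}$$

By Itô's formula, the left side of (B.4) is
$$\frac12\int_t^{t'}\|\beta^\circ-m_{k,s}\|^2ds+\frac1{\sqrt d}\int_t^{t'}(\beta^\circ-m_{k,s})^TdB_s.$$
The stochastic term has variance $O(1/d)$. Now (B.1) and (B.2) give (B.4).

For (B.5), let $(x,y)$ be sample $j+1$ and drop the indices $j,t$. Let $z=y-x^Tm$, and let $g$ be its density given $\mathcal F$ and $x$. Let $\varphi$ be the $\mathcal N(0,\sigma^2+V)$ density. Then $d\,[f_d(j+1,t)-f_d(j,t)]$ equals
$$h(V)+\frac12\Big(\frac{z^2}{\sigma^2+V}-1\Big)-\frac12\Big(\frac{(y-x^T\beta^\circ)^2}{\sigma^2}-1\Big)-\log\frac{g(z)}{\varphi(z)}.$$
The second term is a martingale difference with bounded variance. The third terms are independent and centered, with bounded variance. Both sum to $O_P(\sqrt d)$.

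For the last term we use a conditional central limit argument, in the spirit of [9, 20]. Let $e,e'$ be conditionally independent copies of $\beta^\circ-m$. Gaussian integration, conditionally on $\mathcal F$, gives
$$\sqrt{2\pi}\,\mathbb E_x\!\int(g-\varphi)^2=\mathbb E\big(2\sigma^2+\|e-e'\|^2\big)^{-1/2}-2\,\mathbb E\big(2\sigma^2+V+\|e\|^2\big)^{-1/2}+\big(2\sigma^2+2V\big)^{-1/2}.$$
Since $\mathbb E|e^Te'|\le r$, inequality (B.2) yields
$$\mathbb E\int(g-\varphi)^2\le C(d^{-1/2}+\sqrt r).$$

The density $g$ is bounded, and $\varphi(z)$ is bounded below when $|z|$ and $V$ are bounded. So $\log(g(z)/\varphi(z))\to0$ in probability along any sequence with $r\to0$. These logarithms are uniformly integrable. Indeed, they are at most $C(1+V+z^2)$, and they fall below $-a$ with probability at most $e^{-a}$. By (B.1), their absolute expectations therefore sum to $o(d)$. This proves (B.5).

### B.4. The Limiting Equation

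Pass to a subsequence with $\sum1/d<\infty$. Call $(\kappa,t)$ *regular* if $r_{\lfloor\kappa d\rfloor,t}\to0$. By (B.1), $(\kappa,0)$ is regular for almost every $\kappa$. Likewise, for each $\kappa$, the point $(\kappa,t)$ is regular for almost every $t$. We can therefore choose countable dense sets $\mathcal K,\mathcal T\subset[0,\infty)$, both containing $0$, such that every point of the grid $\mathcal K\times\mathcal T$ except possibly the origin is regular.

Along a further subsequence, the grid values $f_d(\lfloor\kappa d\rfloor,t)$ and $V_{\lfloor\kappa d\rfloor,t}$ converge jointly in distribution. Call the limits $f(\kappa,t)$ and $V(\kappa,t)$, and redefine $V(0,0)=bK$. By (B.1) and (B.3)–(B.5), almost surely $0\le V\le bK$, and for grid values $t<t'$ and $\kappa<\kappa'$,
$$\begin{aligned}\tfrac12V(\kappa,t')&\le\frac{f(\kappa,t')-f(\kappa,t)}{t'-t}\le\tfrac12V(\kappa,t),\\ h(V(\kappa',t))&\le\frac{f(\kappa',t)-f(\kappa,t)}{\kappa'-\kappa}\le h(V(\kappa,t)).\end{aligned}\tag{B.6}$$
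Thus $f$ extends to a Lipschitz function on $[0,\infty)^2$ that is nondecreasing and concave in each variable. By (B.4), $\imath_d$ converges in finite-dimensional distributions to $\imath=f(0,\cdot)$.

Fix a realization. Suppose that $f(\kappa,\cdot)$ is differentiable at $t>0$, with derivative $v/2$. The first line of (B.6) and the continuity of $f$ show that $V\to v$ at grid points approaching $(\kappa,t)$. Both lines of (B.6) then show that $f$ is differentiable there, with
$$\partial_\kappa f=h(v),\qquad\partial_tf=v/2.\tag{B.7}$$

### B.5. Solution of the Limiting Equation

We prove the Hopf–Lax formula
$$f(\kappa_0,0)=\min_{t>0}\{\imath(t)+\kappa_0L(t/\kappa_0)\}.\tag{B.8}$$
We use that $h(v)-\tau v/2\le L(\tau)$, with equality when $\tau=1/(\sigma^2+v)$.

By (B.7), $\partial_\kappa f-\tau\partial_tf\le L(\tau)$ almost everywhere. Integrate along almost every line of direction $(1,-\tau)$ and use continuity. This gives "$\le$" in (B.8).

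For the converse, define for $0\le\kappa<\kappa_0$
$$\psi(\kappa)=\min_{\tau>0}\{f(\kappa,(\kappa_0-\kappa)\tau)+(\kappa_0-\kappa)L(\tau)\}.$$
The minimum is attained, because $L$ diverges at $0$ and at $\infty$. At a minimizer $\tau$, the concave function $f(\kappa,\cdot)$ is touched from below by a smooth function. It is therefore differentiable at $t=(\kappa_0-\kappa)\tau$. Writing its derivative as $v/2$, stationarity gives $\tau=1/(\sigma^2+v)$.

All minimizers thus lie in a fixed compact interval. So $\psi$ is continuous, and $\psi(\kappa_0-)=f(\kappa_0,0)$. For $\kappa>0$, using the same $\tau$ at $\kappa-\varepsilon$ and applying (B.7) gives
$$\psi(\kappa-\varepsilon)\le\psi(\kappa)+\varepsilon\big[-h(v)+\tau v/2+L(\tau)\big]+o(\varepsilon)=\psi(\kappa)+o(\varepsilon).$$
A continuous function with nonnegative lower left Dini derivative is nondecreasing. Hence $\psi(0)\le f(\kappa_0,0)$, which completes (B.8).

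The touching argument also shows that $\imath$ is differentiable at $t_*=t_*(\kappa)$, with
$$v_*(\kappa):=2\imath'(t_*)=\kappa/t_*-\sigma^2.\tag{B.9}$$

By (B.8), the smooth function $\kappa'\mapsto\imath(t_*)+\kappa'L(t_*/\kappa')$ touches $f(\cdot,0)$ from above at $\kappa$. Its derivative there is $h(v_*(\kappa))$. Together with (B.6), this gives
$$V(\kappa_2,0)\le v_*(\kappa)\le V(\kappa_1,0)\qquad\text{for grid values }0<\kappa_1<\kappa<\kappa_2.$$
In particular, $\Phi$ is nonincreasing. Finally, $\mathbb EV_{k,0}$ is nonincreasing in $k$, and expectations converge at nonzero grid points by uniform integrability. Choosing grid points on either side of $\delta$ gives the stated bounds. The construction applies within every subsequence on which $\imath_d$ converges, so the theorem follows. $\blacksquare$

## Appendix C. Proofs for Section 4

Work in the common eigenbasis of $\Sigma$ and $Q$. A subscript $i$ on a profile means evaluation at $(\lambda_i,q_i)$. Under $\mathbb P_1$, the vector $\beta^\circ$ given $(H,u)$ is Gaussian with covariance $\operatorname{diag}(\underline c_i)/d$.

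### C.1. Proof of Theorem 4.1: Upper Bound

Take any classes with $|\mathcal H|\le e^{Rd}$. By the minimax theorem for finite parameter sets, $\mathcal M(\mathcal H)$ is the Bayes error of a least favorable prior on $\mathcal H$. Draw $H$ from this prior and set $U=u$. Apply the construction of Appendix B within a subsequence that attains $\limsup\mathcal M(\mathcal H)$.

**Step 1: an information bound.** Let $p_1(\cdot\mid u,G)$ be the Gaussian density of $Y_t$ under $\mathbb P_1$ with relation $G$. Let $\bar p$ be its uniform average over $G\in\mathcal H$. Markov's inequality gives, with probability tending to one,
$$p(Y_t\mid u)\ge e^{-\varepsilon d}\,\bar p(Y_t\mid u)\ge e^{-(R+\varepsilon)d}\,p_1(Y_t\mid u,H).$$
Under $\mathbb P_1$, the quantity $\log[p(Y_t\mid\beta)/p_1(Y_t\mid u,H)]$ equals $\frac12\sum_i\log(1+t\underline c_i)$ plus half the difference of two $\chi_d^2$ variables. By Lemma 2.1, that difference is $o_P(d)$ under $\mathbb P$ too. Hence, almost surely,
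$$\imath(t)\le R+\imath_{\underline c}(t)\qquad\text{for all }t.\tag{C.1}$$

**Step 2: bounds on the denoising error.** Fix grid values $0<t<t'$, and let $e=\beta^\circ-m_{0,t}$. For deterministic weights $A_i\in[0,1]$,
$$\frac1d\sum_i\frac{A_i\underline c_i}{1+t\underline c_i}-o_P(1)\le\sum_iA_ie_i^2\le\frac1d\sum_i\frac{A_i\overline c_i}{1+t\overline c_i}+o_P(1).\tag{C.2}$$
The lower bound follows from (G) under $\mathbb P_1$, conditionally on $(H,u,Y_t)$, and Lemma 2.1. The upper bound follows from (B.2), by comparing $m_{0,t}$ with the Gaussian posterior mean that ignores $u$.

**Step 3: single crossing.** Fix $w$ and write $c=c_w$. Define
$$D_t=\operatorname{diag}\Big(\frac{c_i}{1+tc_i}\Big),\qquad\alpha_i=\frac{1+tc_i}{1+t'c_i},\qquad\alpha=\frac{1+tw}{1+t'w}.$$
Consider the estimator
$$\widetilde m=m_{0,t}+d^{-1/2}D_{t'}\big(Y_{t'}-Y_t-(t'-t)\sqrt d\,m_{0,t}\big).$$
Its error is $\operatorname{diag}(\alpha_i)\,e-d^{-1/2}D_{t'}(B_{t'}-B_t)$, and the Brownian increment is independent of $e$. Also, $D_{t'}=\operatorname{diag}(\alpha_i^2)D_t+(t'-t)D_{t'}^2$. So (B.2) gives
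$$V_{0,t'}-\tfrac1d\operatorname{tr}D_{t'}\le\sum_i\alpha_i^2\big(e_i^2-\tfrac1d(D_t)_{ii}\big)+o_P(1).$$

Where $c_i<w$, we have $c_i=\overline c_i$ and $\alpha_i>\alpha$. Where $c_i>w$, we have $c_i=\underline c_i$ and $\alpha_i<\alpha$. Apply (C.2) on each of these two sets, with weights $|\alpha_i^2-\alpha^2|$. It shows that the last inequality remains true when every $\alpha_i$ is replaced by $\alpha$. In the limit,
$$V(0,t')-v_{c_w}(t')\le\alpha^2\big(V(0,t)-v_{c_w}(t)\big).\tag{C.3}$$
Almost surely this holds for all grid values and rational $w$, and hence for all $w$. Inequality (C.2) also gives $V(0,t)\le v_{\overline c}(t)$.

**Step 4: conclusion.** Fix a realization and $\kappa>0$. In this step, evaluate $\mathsf E$, $\mathsf I$, $t_c$ and $w(R)$ with $\kappa$ in place of $\delta$. Let $t_*$ and $v_*$ be as in (B.9). Recall that $V(0,t')\to v_*$ as $t'\to t_*$.

Since $v_*\le v_{\overline c}(t_*)$, we have $t_*\ge t_{\overline c}$, that is, $\kappa/t_*\le\mathsf E(\overline c)$. Suppose that $\kappa/t_*>\mathsf E(c_{w(R)})$. By continuity, there is $w>w(R)$ with $\mathsf E(c_w)=\kappa/t_*$. Then $t_{c_w}=t_*$ and $v_{c_w}(t_*)=v_*$.

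Letting $t'\to t_*$ in (C.3) shows that $V(0,t)\ge v_{c_w}(t)$ at all grid values $0<t<t_*$. Integrating with (B.6) gives $\imath(t_*)\ge\imath_{c_w}(t_*)$. By the minimality of $t_*$ and (C.1),
$$\mathsf I(c_w)\le\imath(t_*)+\kappa L(t_*/\kappa)\le R+\mathsf I(\underline c).$$
We also have $\mathsf I(c_w)\le\mathsf I(\overline c)$. Thus $\mathsf I(c_w)\le\mathsf I(c_{w(R)})$, which contradicts strict monotonicity.

Hence $\Phi(\kappa)\le\mathsf E(c_{w(R)})$ for every $\kappa$. Let $\kappa\uparrow\delta$ and apply Theorem 3.1. $\blacksquare$

### C.2. Proof of Theorem 4.1: Lower Bound

For $R=0$, the bound follows from (G), (2.1) and Lemma 2.1. Let $R>0$. By continuity in $R$, it suffices to fix $w$ with $\mathsf I(c_w)<\mathsf I(\underline c)+R$ and to construct classes whose error is at least $\mathsf E(c_w)$, up to an arbitrarily small loss.

**Step 1: a random relation.** Partition the range of $(\lambda,q)$ into finitely many rectangles of diameter at most $\zeta$ whose boundaries have probability zero. Each rectangle of positive probability defines a block of coordinates. Remove one coordinate if needed to make the block size even. Only $o(d)$ coordinates are left over.

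On block $j$, let
$$O_j=a_jI+\sqrt{1-a_j^2}\,J_j,\qquad a_j\in[0,1].$$
Here the $J_j$ are independent Haar conjugates of a direct sum of planar $90^\circ$ rotations. Since $J_j^T=-J_j$ and $J_j^2=-I$, the matrix $O_j$ is orthonormal. Let $O$ be the direct sum of these blocks and the identity on the remaining coordinates. Set $H=OQ^{1/2}$.

Let $\bar q_j$ be the mean of $q$ on rectangle $j$, and let $\nu_j=\nu+(1-a_j^2)b\bar q_j$. Define a Gaussian law $\mathbb P_2$ for $(\beta,u,X,y)$ by setting, on block $j$,
$$u_i=a_j\sqrt{q_i}\,\beta_i+\sqrt{\nu_j/d}\,g_i,$$
with independent standard Gaussians $g_i$. Use $a_j=1$ on the remaining coordinates. Under $\mathbb P_2$, the vector $\beta^\circ$ given $u$ has profile
$$c'=\frac{\lambda}{1/b+a_j^2q/\nu_j}.$$
As $a_j$ moves from $1$ to $0$, this moves from $\underline c$ to $\overline c$. Choose $a_j$ so that $c'=c_w$ at the mean point of rectangle $j$. Because $a_j^2/\nu_j\le1/\nu$, we have $|c'-c_w|\le C\zeta$ almost surely.

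**Step 2: comparison with $\mathbb P_2$.** We claim that an event $E$ in $(\beta,u,X,y)$ that is rare under $\mathbb P_2$ is rare under $\mathbb P_1$ with this random $H$. By Lemma 2.1, its probability under $\mathbb P$ then tends to zero.

Let $z$ be block $j$ of $Q^{1/2}\beta$. Given $\beta$, the vector $J_jz$ is uniform on the sphere of radius $\|z\|$ in $z^\perp$. Represent it as $\|z\|g_\perp/\|g_\perp\|$, where $g_\perp$ is the projection onto $z^\perp$ of an independent standard Gaussian vector $g$. For each $\varepsilon>0$, the event
$$\big\|J_jz-\sqrt{b\bar q_j/d}\,g\big\|>\varepsilon$$
is rare.

Under both $\mathbb P_1$ and $\mathbb P_2$, then, $u$ is a center plus independent $\mathcal N(0,\frac\nu dI)$ noise, and the two centers can be coupled to lie within $\varepsilon$ outside a rare event. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P_1(E)\le e^{-c_\varepsilon d}+\mathbb P_2(E)^{1/2}e^{\varepsilon^2d/(2\nu)}$$
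for some $c_\varepsilon>0$. A small enough $\varepsilon$ proves the claim. The same argument allows $E$ to depend on further independent randomness.

Let $D=(u,X,y)$ and $m=\mathbb E[\beta^\circ\mid D]$, under the true law with this random $H$. The claim, (G) and (2.1) give
$$\liminf\big(\sigma^2+\mathbb E\|\beta^\circ-m\|^2\big)\ge\mathsf E(c').\tag{C.4}$$

**Step 3: the data reveal fewer than $Rd$ nats about $H$.** Let $p$, $p_1$ and $p_2$ denote densities under the three laws, and let $\ell(H,D)=p(D\mid H)/p(D)$.

The event $p(D\mid H)>e^{\varepsilon d}p_1(D\mid H)$ is rare under $\mathbb P_1$. The event $p(D)<e^{-\varepsilon d}p_2(D)$ is rare under $\mathbb P$. Therefore, under $\mathbb P$,
$$\log\ell\le\log\frac{p_1(D\mid H)}{p_2(D)}+o_P(d).$$

Given $X$, the two densities on the right are Gaussian. The quadratic form in each is $\chi^2_{d+n}$ under its own law. By Lemma 2.1 and Step 2, both forms equal $d+n+o_P(d)$ under $\mathbb P$. Only the log-determinants remain.

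For $u$, the covariance eigenvalues, multiplied by $d$, are $bq_i+\nu$ under $\mathbb P_1$ and $a_j^2bq_i+\nu_j$ under $\mathbb P_2$. These differ by at most $b\zeta$. For $y$ given $(u,X)$, we use (2.1). Thus
$$\frac1d\log\frac{p_1(D\mid H)}{p_2(D)}=\mathsf I(c')-\mathsf I(\underline c)+O(\zeta)+o_P(1).\tag{C.5}$$
For small $\zeta$, there is therefore $R'<R$ with $\mathbb P(\ell>e^{R'd})\to0$.

**Step 4: sampling a finite class.** Draw $M=\lfloor e^{Rd}\rfloor$ independent copies $H_1,\dots,H_M$ of $H$. Generate the data from a uniformly chosen one. Let $m_{\mathcal H}$ be the posterior mean of $\beta^\circ$ given $D$ and the list. Set $\chi(H,D)=\mathbb E[\beta^\circ\mid H,D]-m$, and write $\ell_k,\chi_k$ for the values at $H_k$.

Let $\mathbb E_0$ denote expectation when the list and $D$ are independent. Their actual joint law has density $M^{-1}\sum_k\ell_k$ with respect to this one. Moreover, $m_{\mathcal H}-m=\sum_k\ell_k\chi_k/\sum_k\ell_k$. Hence
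$$\mathbb E\|m_{\mathcal H}-m\|=\mathbb E_0\Big\|\frac1M\sum_k\ell_k\chi_k\Big\|.$$
Under $\mathbb E_0$, the summands are independent and centered given $D$. As in [16], split each according to whether $\ell_k\le e^{R'd}$. Bounding the first part by its variance and the second by its mean norm gives
$$\mathbb E\|m_{\mathcal H}-m\|\le(\mathbb E\|\chi\|^2)^{1/2}\Big(\sqrt{e^{R'd}/M}+2\sqrt{\mathbb P(\ell>e^{R'd})}\Big)\to0.$$

Fourth moments are bounded, so the convergence also holds in mean square. By (C.4), the Bayes error averaged over lists is at least $\mathsf E(c')-o(1)$. Some list attains at least this average, and its minimax error is no smaller. Let $\zeta\to0$. $\blacksquare$

### C.3. Proofs of Corollary 4.2, Theorem 4.3 and Corollary 4.4

**Corollary 4.2.** Part 1 follows from Theorem 4.1 and strict monotonicity.

For part 2, run Appendix C.2 with a Haar matrix $H$. Given $\beta$, the vector $H\beta$ is uniform on a sphere. So Step 2 holds with one block, $a_1=0$ and $c'=\overline c$, and the limit in (C.5) is exactly $R_*$. If $R>R_*$, Step 4 gives the lower bound $\mathsf E(\overline c)$, which ridge regression attains.

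If $R<R_*$, pick $R'\in(R,R_*)$. Accept a member $G$ of the class when $p_1(D\mid G)>e^{R'd}p_2(D)$. By (C.5), the true member is accepted with probability tending to one. The other members are independent of $D$. Under $\mathbb P_2$, Markov's inequality and a union bound show that one of them is accepted with probability at most $e^{(R-R')d}$. Step 2 transfers this to $\mathbb P$. So $H$ is identified with probability tending to one. The corresponding oracle estimator, projected by $\Pi$, attains $\mathsf E(\underline c)$, and no learner can do better. $\blacksquare$

**Theorem 4.3.** Repeat Appendix C.1 with $\underline c=s$ and $\overline c=b$. In Step 1, use the densities of $\mathcal N(t\sqrt d\,g_j(U),(t^2s+t)I)$. For the true $j$, the normalized log-likelihood ratio is
$$\tfrac12\log(1+ts)+\frac{\|t\sqrt d(\beta-g_j(U))+B_t\|^2}{2d(t^2s+t)}-\frac{\|B_t\|^2}{2dt}\le\imath_s(t)+o_P(1).$$
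This gives (C.1). Only levels $w\in[s,b]$ are needed, and for them $\alpha_i=\alpha$ for all $i$. So Step 3 does not use the lower bound in (C.2), which was the only other step that relied on the source model. $\blacksquare$

**Corollary 4.4.** Put $s'=b-a^2b^2/(b+\nu)$. The random relation of Appendix C.2 with one block and $a_1=a$ belongs to $\mathcal H_a$ and has $c'=s'$. So (C.4) gives the lower bound.

The stated intuitive method is ridge regression centered at $\frac{ab}{b+\nu}u$. Choose $\alpha$ so that its effective penalty coefficient is $d\sigma^2/s'$. The standard formulas for $\mathbb EZ^+Z$ and $\mathbb E(Z^TZ)^+$, recorded in [1, Appendix C], give
$$\mathbb E\,u^T\beta=b\operatorname{tr}H/d+o(1),\qquad\mathbb E\|u\|^2=b+\nu+o(1).$$
The mean squared distance from the center to $\beta$ is therefore at most $s'+o(1)$, uniformly over $\mathcal H_a$. By rotational invariance of $X$, the test error is an affine function of this distance with slope in $[0,1]$. At $s'$, it tends to $\mathsf E(s')$ by (2.1). $\blacksquare$

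## Appendix D. Proof of Theorem 5.1

All statements below hold along arbitrary sequences of true relations $H$, and hence uniformly over the class.

### D.1. The Oracle and Its Perturbations

Let $W_G=X^TX/\sigma^2+\frac dbI+\frac d\nu G^TG$. Under $\mathbb P_1$, the posterior of $\beta$ is $\mathcal N(\widehat\beta_H,W_H^{-1})$. Given $X$, the vector $\widehat\beta_H$ is centered Gaussian with covariance at most $\frac bdI$. In particular, the event $\Pi\widehat\beta_H\ne\widehat\beta_H$ is rare.

Let $m_H$ be the true posterior mean of $\beta$ for known $H$. By (G) and Lemma 2.1,
$$\|\beta-\Pi\widehat\beta_H\|_\Sigma^2=\operatorname{tr}(\Sigma W_H^{-1})+o_P(1)\le\|\beta-m_H\|_\Sigma^2+o_P(1).$$
These losses are uniformly integrable. Every learner satisfies
$$\mathcal E(\widehat\beta,H)-\mathcal E^*(H)=\mathbb E\|\widehat\beta-m_H\|_\Sigma^2.\tag{D.1}$$
It follows that
$$\mathbb E\|\Pi\widehat\beta_H-m_H\|^2\to0.\tag{D.2}$$
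Finally, subtracting the normal equations for $G$ and $H$ gives
$$W_G(\widehat\beta_G-\widehat\beta_H)=\frac d\nu\big[(G-H)^Tu-(G^TG-H^TH)\widehat\beta_H\big].\tag{D.3}$$

### D.2. Proof of Part 1

The error of the learner is bounded, so we may assume $R(\varepsilon)<1$. Fix $R'\in(R(\varepsilon),1)$ and put $z=\Sigma^{-1}X^Ty/n$.

For a fixed $G$, let $\varrho=\|G-H\|_F/\sqrt d$. Since $\|G\|_F=\|H\|_F$, the mean of $u^T(G-H)\beta$ under $\mathbb P_1$ is $-b\varrho^2/2$. By Hanson–Wright, with $\mathbb P_1$-probability at least $1-Ce^{-R'd}$, we have $\|\beta\|\le C$ and
$$|u^T(G-H)\beta+b\varrho^2/2|\le C(\varrho\sqrt{R'}+R'),$$
$$\|(G-H)^Tu\|^2+\|(G^TG-H^TH)\widehat\beta_H\|^2\le C(\varrho^2+R').\tag{D.4}$$
Given $(\beta,u)$, the quantity $u^T(G-H)z$ is an average of $n$ independent subexponential variables with mean $u^T(G-H)\beta$. Bernstein's inequality and (D.4) give, with probability of the same form,
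$$|u^T(G-H)z+b\varrho^2/2|\le C(\varrho\sqrt{R'}+R').\tag{D.5}$$

By a union bound and Lemma 2.1, (D.4) and (D.5) hold for all $G\in\mathcal N_\varepsilon$ with true probability tending to one. Compare the maximizer $\widehat H$ with a net point within $\varepsilon$ of $H$. Then (D.5) gives
$$\|\widehat H-H\|_F^2/d\le C(\varepsilon^2+R').$$
Since $W_G\succeq\frac dbI$, equations (D.3) and (D.4) give $\|\widehat\beta_{\widehat H}-\widehat\beta_H\|^2\le C(\varepsilon^2+R')$. The map $\Pi$ is bounded and nonexpansive, so (D.1) and (D.2) give the claim with $R'$ in place of $R(\varepsilon)$. Let $R'\downarrow R(\varepsilon)$. $\blacksquare$

### D.3. Proof of Part 2

Suppose that $\|G-H\|_F\ge\varepsilon\sqrt d$. By Anderson's inequality and Gaussian concentration,
$$\mathbb P_1\big(\|(G-H)^Tu\|<\varepsilon\sqrt\nu/2\big)\le e^{-c_2d}$$
for large $d$, where $c_2>0$ depends only on $\varepsilon$ and $K$.

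Fix $0<c_1<\min\{c_2,R(\varepsilon)\}$. Along a subsequence, $\mathcal H$ contains an $\varepsilon$-separated set $\mathcal S$ of size $\lceil e^{c_1d}\rceil$. Take $\sigma_\eta$ so large that
$$\sigma_\eta^2>b/c_1\qquad\text{and}\qquad\varepsilon\sqrt\nu/2>2K^2\sqrt{2b}+1.$$

Let $H\in\mathcal S$. With probability tending to one, $\|\widehat\beta_H\|\le\sqrt{2b}$ and $\max_G\|W_G\|\le Cd$. A union bound, Lemma 2.1 and (D.3) then give, with probability tending to one,
$$\min_{G\in\mathcal S\setminus\{H\}}\|\widehat\beta_G-\widehat\beta_H\|\ge\frac1{C\nu}.$$

Suppose that $\Delta(\mathcal H)\to0$. By (D.1) and (D.2), some learner satisfies $\|\widehat\beta-\widehat\beta_H\|\to0$ in probability, uniformly over $H$. Choosing the $G\in\mathcal S$ whose $\widehat\beta_G$ is nearest to $\widehat\beta$ then identifies $H$ with probability tending to one.

For $H$ uniform on $\mathcal S$, Fano's inequality now gives $I(H;u,X,y)\ge(c_1-o(1))d$. On the other hand, by data processing and the Gaussian channel bound,
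$$I(H;u,X,y)\le I(H;\theta\mid\beta)\le\frac{d}{2\sigma_\eta^2}\,\mathbb E\|H\beta\|^2=\frac{bd}{2\sigma_\eta^2}<\frac{c_1d}{2}.$$
This is a contradiction. $\blacksquare$

## References

[1] Y. Dar, D. LeJeune and R. G. Baraniuk, *The common intuition to transfer learning can win or lose: Case studies for linear regression*, arXiv:2103.05621.

[2] Y. Dar and R. G. Baraniuk, *Double double descent: On generalization errors in transfer learning between linear regression tasks*, SIAM J. Math. Data Sci., 2022.

[3] D. Boharon and Y. Dar, *Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing*, arXiv:2602.16531.

[4] Y. Shabanzadeh, D. Wu and M. Mondelli, *Minimax-optimal scaling laws in ridge regression via transfer learning*, arXiv:2610.23337.

[5] P. Xiang, L. Zhou and Y. Yang, *Synergistic learning in domain adaptation with a known link: A minimax understanding*, arXiv:2610.15576.

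[6] A. Chakraborty and S. Maity, *The statistical cost of adaptation in multi-source transfer learning*, arXiv:2605.09471.

[7] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist., 1999.

[8] A. B. Tsybakov, *Optimal rates of aggregation*, COLT, 2003.

[9] G. Reeves and H. D. Pfister, *The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact*, IEEE Trans. Inform. Theory, 2019.

[10] J. Barbier, N. Macris, M. Dia and F. Krzakala, *Mutual information and optimality of approximate message-passing in random linear estimation*, IEEE Trans. Inform. Theory, 2020.

[11] J.-C. Mourrat, *Hamilton–Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue, 2021.

[12] H.-B. Chen and J. Xia, *Free energy of multi-layer generalized linear models*, Comm. Math. Phys., 2023.

[13] D. Guo, Y. Wu, S. Shamai and S. Verdú, *Estimation in Gaussian noise: Properties of the minimum mean-square error*, IEEE Trans. Inform. Theory, 2011.

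[14] N. Merhav, D. Guo and S. Shamai, *Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions*, IEEE Trans. Inform. Theory, 2010.

[15] R. Bustin and S. Shamai, *MMSE of "bad" codes*, IEEE Trans. Inform. Theory, 2013.

[16] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab., 2018.

[17] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*, Now Publishers, 2004.

[18] F. Rubio and X. Mestre, *Spectral convergence for a general class of random matrices*, Statist. Probab. Lett., 2011.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] P. Diaconis and D. Freedman, *Asymptotics of graphical projection pursuit*, Ann. Statist., 1984.
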